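# The Exact Query Complexity of Landscape-Smoothed Sharpness-Aware Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropy-SGD and Landscape-Smoothed SAM (LSAM) look for deep minima by maximizing a Boltzmann density convolved with a Gaussian kernel. We determine what this costs. For an $L$-smooth nonconvex loss on $\mathbb R^d$ and a coupling parameter $\lambda<L$, finding a stationary point of the smoothed density takes
$$\Big(\frac{L+\lambda}{2\lambda}\Big)^{d/2+o(d)}$$
gradient queries, at every fixed SAM radius. Without the SAM step, the bound is exact up to polynomial factors. The lower bound holds for all randomized algorithms, even with derivatives of every order. The upper bound is attained by a sampling-parallel method that uses stochastic gradients and polynomially many communication rounds. Optimizing the smoothed landscape can be far easier than differentiating it: in some regimes a stationary point costs $\mathrm{poly}(d)$ queries, while the gradient at a prescribed point costs $d^{\Omega(d)}$. The main tool is an isoperimetric bound on the Boltzmann mass that can hide in a thin cone.

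## 1 Introduction

We consider the minimization of a smooth nonconvex loss $f(x)=\mathbb E_\xi f(x;\xi)$ over $x\in\mathbb R^d$ from stochastic gradients. A stationary point of $f$ is cheap to find, but it may be sharp or shallow. *Sharpness-Aware Minimization* (SAM) addresses sharpness by evaluating the loss after an ascent step (Foret et al., 2021). *Landscape smoothing* addresses depth by letting nearby low-loss regions attract the iterate (Baldassi et al., 2016; Chaudhari et al., 2017).

Teng and Zhang (2025) combine the two. With $f_{\rm SAM}$ the loss after the ascent step, their method LSAM seeks a mode of
$$\pi_{\rm LSAM}(y)\;\propto\;\int \exp\Big(-f_{\rm SAM}(x)-\frac\lambda2\|x-y\|^2\Big)\,dx .$$
Workers sample around a shared center, and their average estimates the score $\nabla\log\pi_{\rm LSAM}$. They call this *sampling parallelism*. They argue that it reaches deeper minima than SAM, and they prove convergence at the rate of SGD. Their convergence theorems, however, control $\nabla f$ and the gap between a worker and the center. They do not control the score, which is the quantity that sees depth.

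> How many gradients are needed to find a stationary point of the smoothed landscape itself, and can sampling parallelism attain that number?

Without the SAM step, the case $\lambda>L$ is easy, because workers sample from a strongly log-concave law. For $\lambda<L$ that law can have several wells. Smoothing can then pull the center out of one well and into another, but computing the score becomes a global problem.

We answer the question for all $\lambda<L$. Put $\kappa=(L+\lambda)/(2\lambda)$. Our contributions are:

1. A sampling-parallel algorithm that needs about $\kappa^{d/2}$ stochastic gradients and polynomially many rounds. The base $\kappa$ does not depend on the accuracy, the noise level, the temperature or the range of the loss.
2. A matching lower bound for every algorithm.
3. A sharp tractability threshold: without the SAM step, the cost is polynomial exactly when $L/\lambda\le 1+O(\log d/d)$.
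4. A separation between optimizing the smoothed landscape and computing its score at a given point. The latter admits no exponential bound with a base depending only on $L/\lambda$.

## 2 Related Work

Local entropy underlies Entropy-SGD (Chaudhari et al., 2017) and is closely related to elastic averaging (Zhang et al., 2015; Chaudhari et al., 2018). For $\lambda>L$, its gradient can be computed by log-concave sampling with stochastic gradients (Dalalyan and Karagulyan, 2019; Chen et al., 2026). Its zero-temperature limit, the Moreau envelope, is well understood in the same weakly convex range (Davis and Drusvyatskiy, 2019; Morales et al., 2026). Osher et al. (2023) estimate its gradient by Gaussian importance sampling, and Naldi et al. (2026) study the convergence of the resulting iteration, including for nonconvex losses.

Sampling a general smooth density takes exponentially many queries (Ge et al., 2018), and He and Zhang (2025) determine that exponent up to a constant factor. Those results concern a prescribed distribution, whereas an optimizer chooses its center. Kornowski and Shamir (2022) prove lower bounds for smoothing nonsmooth losses. To our knowledge, the complexity of stationarity for local entropy with $\lambda<L$ had not been determined.

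*Remark 1.* Several ingredients are borrowed. Hiding a small well is the classical method of Nemirovski and Yudin (1983). Stopping a Gaussian convolution while the conditional law is still log-concave is used in proximal and diffusion-based samplers (Lee et al., 2021; Huang et al., 2024). Random directions are used to find far points of a convex body by Brieden et al. (2001), and we regularize the SAM term by Gaussian averaging (Nesterov and Spokoiny, 2017). The main new step is Lemma 5. It shows that no arrangement of wells, however many or wide, hides mass better than a single narrow well, up to polynomial factors.

## 3 Theoretical Analysis

### 3.1 Formulation

Fix a radius $\rho\ge0$ and a constant $\gamma>0$. Following Teng and Zhang (2025), define
$$f_{\rm SAM}(x)=f(x+e(x)),\qquad e(x)=\frac{\rho\,\nabla f(x)}{\|\nabla f(x)\|+\gamma}.$$
Throughout, $z$ is a standard Gaussian vector and $P_t\varphi(y)=\mathbb E\,\varphi(y+\sqrt t\,z)$. The smoothed landscape and its score are
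$$F=-\log P_{1/\lambda}e^{-f_{\rm SAM}},\qquad S=-\nabla F .$$
Thus $\pi_{\rm LSAM}\propto e^{-F}$ whenever the density is normalizable. The case $\rho=0$ is the objective of Entropy-SGD. Let $q(x|y)\propto\exp(-f_{\rm SAM}(x)-\frac\lambda2\|x-y\|^2)$. Differentiating under the integral gives
$$S(y)=\lambda\big(\mathbb E_{q(\cdot|y)}[x]-y\big),\qquad \nabla^2F(y)=\lambda I-\lambda^2\,\mathrm{Cov}_{q(\cdot|y)}(x)\preceq\lambda I. \tag{1}$$
We call $y$ an *$\varepsilon$-stationary point* if $\|S(y)\|\le\varepsilon\sqrt\lambda$.

**Assumption 1 (Stochastic-gradient oracle).** The dimension is $d\ge2$, and:

- **(C1) Bounded variance.** Each call at $x$ returns a fresh unbiased estimate of $\nabla f(x)$ with mean squared error at most $\sigma^2$.
- **(C2) $L$-smoothness.** The gradient $\nabla f$ is $L$-Lipschitz.
- **(C3) Bounded gap.** $f(0)-\inf f\le\Delta$.

The lower bounds allow a stronger *local oracle*, which returns the germ of $f$ at the query point. This includes the value and all derivatives that exist. Computation between queries is unrestricted.

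We take $L\ge\lambda$, since a smaller $L$ can be raised to $\lambda$, and set
$$\kappa=\frac{L+\lambda}{2\lambda},\qquad \Xi=L\rho^2+\rho\sqrt L\,d^{3/4}.$$
The symbol $\mathsf P$ denotes a quantity bounded by a universal polynomial in
$$d,\quad \Delta,\quad L/\lambda,\quad \sigma/\sqrt\lambda,\quad 1/\varepsilon,\quad \sqrt\lambda/\gamma,\quad e^{\Xi}.$$
For $\rho=0$ the last two arguments are absent. Introducing a temperature divides $f$ and $\lambda$ by the same number, which leaves $\kappa$ unchanged.

### 3.2 Query Complexity

We state the upper bound, then the lower bound, and then their consequences. All proofs are in Appendix B.

**Theorem 1 (Upper bound).** *Under Assumption 1, for $\varepsilon\in(0,1]$, Algorithm 1 returns an $\varepsilon$-stationary point with probability at least $2/3$. It uses*
$$O\Big(\big(\Delta+\Xi+d\log(1+L/\lambda)\big)^2\big/\varepsilon^2\Big)$$
*communication rounds, at most $\kappa^{d/2}\,\mathsf P$ workers, and at most $\mathsf P$ oracle calls per worker per round.*

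**Theorem 2 (Lower bound).** *There is an absolute constant $C$ with the following property. Let $\delta\in(0,1/5]$, $\kappa\ge e^{34\delta}$, $\varepsilon>0$, and*
$$\Delta\ge C\Big(\frac{d\log(2+L/\lambda)}{\delta}+\frac{L\rho^2}{\delta^2}+\frac{1+\varepsilon^2}{\delta^6}\Big).$$
*Suppose a randomized algorithm makes at most $Q$ calls to a local oracle and returns an $\varepsilon$-stationary point with probability at least $2/3$ for every $f$ satisfying (C2) and (C3). Then*
$$Q\ge\frac13\Big(\frac{\kappa}{1+30\delta}\Big)^{(d-1)/2}.$$

**Corollary 3 (Exact exponential rate).** *Fix $\lambda,\rho,\gamma,\sigma$ and $\varepsilon\in(0,1]$, and let $\Delta=d^7$. Let $L\ge\lambda$ be bounded as $d\to\infty$. The least number $Q^\star$ of calls that achieves success probability $2/3$ under Assumption 1 satisfies*
$$\log(1+Q^\star)=\frac d2\log\frac{L+\lambda}{2\lambda}+\begin{cases}O(\log d),&\rho=0,\\ O(d^{3/4}),&\rho>0.\end{cases}$$
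*The same formula holds for the local oracle. For $\rho=0$, $Q^\star$ is polynomial in $d$ if and only if $L/\lambda\le1+O(\log d/d)$.*

*Remark 2.* The large value of $\Delta$ is needed only to obtain the stated error terms. For fixed $L>\lambda$, a small constant $\delta$ in Theorem 2 gives an exponential lower bound with $\Delta=O(d)$ and $\varepsilon$ of order $\sqrt d$. The Hessian of the hard loss has at most one negative eigenvalue wherever it exists. Its starting point is a strict local minimum of $f$, so a guarantee on $\nabla f$ says nothing about the score there.

One might try to prove Theorem 1 by constructing a general score estimator and running gradient descent. The next theorem rules this out.

**Theorem 4 (The score is harder than its zeros).** *Let $\rho=0$, $L>\lambda$, $\beta=\min\{L/\lambda-1,1\}$ and $A\ge2$. Suppose $\Delta\ge32A^2d\log(32A)/\beta$. Estimating $S(0)$ within distance $\sqrt\lambda$, with probability $2/3$ for every $f$ satisfying (C2) and (C3), requires at least $A^{d-1}/3$ calls to a local oracle.*

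For example, take $L/\lambda=1+1/d$, $\Delta=d^7$ and $d$ large. A stationary point of $F$ then costs $\mathrm{poly}(d)$ queries, while the gradient of $F$ at the starting point costs at least $d^{d-1}/3$.

## 4 Algorithm

The algorithm has an inner sampling loop and an outer optimization loop, as LSAM does. It also has a test that either validates the score estimate or supplies a new center.

We rescale $x$ so that $\lambda=1$. This replaces $(L,\sigma,\gamma,\rho)$ by $(L/\lambda,\sigma/\sqrt\lambda,\gamma/\sqrt\lambda,\rho\sqrt\lambda)$, and it preserves $\kappa$, $\Xi$, $\Delta$ and $\varepsilon$.

### 4.1 Langevin Dynamics for Sampling

The loss $f_{\rm SAM}$ need not be smooth, so we split it into a smooth part $U$ and a bounded part $b$:
$$g(x)=\langle\nabla f(x),e(x)\rangle,\qquad h=\frac{d^{1/4}}{\sqrt L},\qquad U=f+P_{h^2}g,\qquad b=f_{\rm SAM}-U .$$
By Lemma 6, $U$ is $\bar L$-smooth with $\bar L=L(1+\rho/h)$, and $|b|\le\Xi$. For $\rho=0$ we have $U=f$ and $b=0$.

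Next we split the variance of the kernel as $1=t+s$, where
$$t=\frac{1-1/d}{\bar L},\qquad s=1-t\ge\frac1d,\qquad K=\frac{1+\bar L}{2-1/d},\qquad a=K-1\ge\frac1{2d}.$$
The law $q_x(\zeta)\propto\exp(-U(\zeta)-\|\zeta-x\|^2/2t)$ is strongly log-concave. Define
$$\mu(x)=\frac{P_te^{-U}(x)}{P_te^{-U}(0)},\qquad \omega(x)=\mathbb E_{\zeta\sim q_x}e^{-b(\zeta)},\qquad Z=P_s(\mu\omega).$$
Then $Z$ is a constant multiple of $e^{-F}$. A worker evaluates $\mu$ and $\omega$ by running Langevin chains for the laws $q_x$ (Lemma 8). We write $\hat\mu$ and $\hat\omega$ for estimates that are accurate to a factor $e^{\pm\eta/2}$ with high probability.

### 4.2 Ray Scans for Optimization

The remaining convolution $P_s$ is estimated by importance sampling. This can fail if much of its mass lies in a small region where $\mu$ is very large. Before trusting the estimate, the workers therefore scan random rays from the center.

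If a ray meets a large value of $\mu$, the center jumps there and a certified lower bound on $Z$ doubles. If no ray does, then with high probability the large values lie in a thin cone. Lemma 5 shows that their total mass is then negligible.

### 4.3 Distributed Training

Let $C_0,C_1$ be large absolute constants, and let $c_0>0$ be sufficiently small in terms of $C_0$. Set
$$D=2\Delta+3\Xi+d\log(1+\bar L),\qquad \eta=\frac{c_0\varepsilon^2}{dD},\qquad T=\Big\lceil\frac{30D^2}{\varepsilon^2}\Big\rceil,$$
$$R=C_0\sqrt{D+\log(1/\eta)},\qquad R'=R+2\sqrt{2D/a},\qquad n=\Big\lceil \frac{C_1T\,e^{2\Xi}K^{d/2}}{\eta^2}\Big\rceil .$$

**Algorithm 1 (LSAM with ray scans).** Initialize the center $y=0$ and the level $H=1$. Repeat the following for at most $T$ rounds.

1. *Scan, in parallel.* Worker $i\le n$ draws a uniform unit vector $w_i$. It computes $\hat\mu$ at the points $y+j\sqrt{s/a}\,w_i$, for $j=0,\dots,\lceil R'\sqrt a\rceil$.
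2. *Sample, in parallel.* Worker $i$ draws $z_i\sim N(0,I)$. If $\|z_i\|\le R$, it computes $W_i=\min\{\hat\mu,16H\}\,\hat\omega$ at the point $y+\sqrt s\,z_i$. Otherwise it sets $W_i=0$.
3. *Jump.* If some scanned point has $\hat\mu\ge4H$, move $y$ to that point, double $H$, and start the next round.
4. *Shift.* Otherwise set $\hat S=\sum_iW_iz_i\big/\big(\sqrt s\sum_iW_i\big)$, with $0/0=0$. If $\|\hat S\|\le3\varepsilon/4$, return $y$. If not, replace $y$ by $y+\hat S$.

The tasks in a round are independent. Fewer physical workers can share them and run them in any order.

## 5 Conclusion

Finding a stationary point of the LSAM landscape costs $((L+\lambda)/2\lambda)^{d/2+o(d)}$ gradients, and sampling parallelism attains this rate in polynomially many rounds. When $L/\lambda$ exceeds one by a fixed margin, no method optimizes the smoothed density at the cost of SGD under smoothness alone.

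These are worst-case statements. We report no experiments, and the polynomial factors are not optimized. The subexponential factor for $\rho>0$ and the case of non-Gaussian kernels remain open.

## Appendix A. Additional Theorems

In both appendices $\lambda=1$. Let $\mathfrak m$ be the uniform probability measure on the unit sphere.

**Lemma 5 (Mass in a thin cone).** *Let $a,D,R>0$, $K=1+a$ and $R'=R+2\sqrt{2D/a}$. Let $G\ge-D$ be a differentiable function on $\mathbb R^d$ such that $G-\frac a2\|\cdot\|^2$ is concave. Define*
$$\mathcal C=\{w:\ \|w\|=1,\ G(rw)<0\text{ for some }r\in[0,R']\}.$$
*If $\mathfrak m(\mathcal C)\le K^{-(d-1)/2}/(5\sqrt d)$, then*
$$\mathbb E\big[e^{-G(z)};\ G(z)<0,\ \|z\|\le R\big]\le5d\,\mathfrak m(\mathcal C).$$

The right-hand side does not involve the depth $D$.

**Lemma 6 (Smooth part of the SAM loss).** *The function $U$ is $\bar L$-smooth, and $U(0)-\inf U\le2\Delta+\Xi$. The function $b$ is $\mathsf P$-Lipschitz, and $|b|\le\Xi$. For every $x$ and $\eta'\in(0,1)$, both $\nabla U(x)$ and $b(x)$ can be estimated with root mean squared error at most $\eta'$ from $\mathsf P\cdot\mathrm{poly}(1/\eta')$ oracle calls.*

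**Lemma 7 (Splitting the kernel).** *For every $y$:*

1. *The function $v\mapsto-\log\mu(y+\sqrt s\,v)-\frac a2\|v\|^2$ is concave.*
2. *$Z(y)\ge e^{-\Xi}K^{-d/2}\mu(y)$.*
3. *$\mu(y)\le e^{D-2\Xi}K^{-d/2}$, and hence $Z(y)\le e^{D-\Xi}K^{-d/2}$.*
4. *$\sqrt s\,Z(y)S(y)=\mathbb E\big[z\,(\mu\omega)(y+\sqrt s\,z)\big]$.*

**Lemma 8 (Langevin evaluation).** *If $\|x\|\le\mathsf P$ and $\delta'\in(0,1/2)$, one worker can estimate $\mu(x)$ and $\omega(x)$ within a factor $e^{\pm\eta/2}$, with probability at least $1-\delta'$, from $\mathsf P\log(1/\delta')$ oracle calls.*

**Lemma 9 (A hidden ball).** *Let $0<\tau<r$. For each unit vector $u$, let $f_u$ agree with a fixed function $f_0$ outside the closed ball $\bar B(ru,\tau)$. Suppose that every correct output $y$ for $f_u$ has $\langle y,u\rangle>0$. Then an algorithm that is correct with probability at least $2/3$ for every $u$ needs at least $\frac13(r/\tau)^{d-1}$ calls to a local oracle.*

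## Appendix B. Proofs

### B.1 Proofs for Appendix A

Let $\mathrm{cap}(\phi)$ be the measure of a spherical cap of angular radius $\phi$. For $0\le\phi\le\pi/2$,
$$\frac{\sin^{d-1}\phi}{\sqrt{2\pi d}}\le\mathrm{cap}(\phi)\le\frac{\sin^{d-1}\phi}{2}. \tag{2}$$
To see this, write $\mathrm{cap}(\phi)=J^{-1}\int_0^{\sin\phi}v^{d-2}(1-v^2)^{-1/2}dv$, where $(d-1)J=2\sqrt\pi\,\Gamma(\frac{d+1}2)/\Gamma(\frac d2)\le\sqrt{2\pi d}$. Dropping the factor $(1-v^2)^{-1/2}$ gives the lower bound. Substituting $v=v'\sin\phi$ and comparing with $\phi=\pi/2$ gives the upper bound.

We also use the spherical isoperimetric inequality of Lévy and Schmidt (see Figiel et al., 1977). If a nonempty closed subset of the sphere has measure $\mathrm{cap}(\alpha)$, then its open $\chi$-neighborhood in angular distance has measure at least $\mathrm{cap}(\min\{\alpha+\chi,\pi\})$.

**Proof of Lemma 5.** The set $\mathcal C$ is open, and we may assume that it is nonempty. It is not the whole sphere, so $G(0)\ge0$. Define $\phi_0\in(0,\pi/2)$ by $\mathrm{cap}(\phi_0)=\mathfrak m(\mathcal C)$. Let $\psi(w)$ be the angular distance from $w$ to the complement of $\mathcal C$. Then $\psi\le\phi_0$.

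*Step 1: a deep point is far from the boundary of the cone.* Let $x=rw$ with $r\le R$ and $G(x)<0$. Put
$$c=x-\nabla G(x)/a,\qquad \tau^2=\|x-c\|^2-2G(x)/a .$$
By concavity, for all $v$,
$$G(v)\le\tfrac a2\big(\|v-c\|^2-\tau^2\big),$$
with equality at $v=x$. Taking $v=c$ gives $\tau^2\le2D/a$, and taking $v=0$ gives $\tau\le\|c\|$.

The open ball $B(c,\tau)$ contains $x$, so it lies within distance $R'$ of the origin. Moreover $G<0$ on it. The directions of its points therefore form a cap inside $\mathcal C$. The angular radius $\phi$ of this cap satisfies $\sin\phi=\tau/\|c\|$ and $\phi\le\phi_0$.

Let $\theta<\phi$ be the angle between $w$ and $c$. Then
$$-G(x)=\tfrac a2\big(2r\|c\|\cos\theta-\|c\|^2\cos^2\phi-r^2\big)\le\frac{ar^2}2\Big(\frac{\cos^2\theta}{\cos^2\phi}-1\Big).$$
With $\chi=\phi-\theta$ we have $0<\chi\le\psi(w)\le\phi_0$, and
$$\frac{\cos\theta}{\cos\phi}=\cos\chi+\tan\phi\,\sin\chi\le\frac{\cos(\phi_0-\chi)}{\cos\phi_0}\le\frac{\cos(\phi_0-\psi(w))}{\cos\phi_0}.$$
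Thus the integrand in the lemma, evaluated at $rw$, is at most $\Psi_r(\psi(w))$, where
$$\Psi_r(\chi)=\mathbf 1_{\{\chi>0\}}\exp\Big[\frac{ar^2}2\Big(\frac{\cos^2(\phi_0-\chi)}{\cos^2\phi_0}-1\Big)\Big].$$
The function $\Psi_r$ is nondecreasing on $[0,\phi_0]$.

*Step 2: the round cone is the worst case.* For $0<\chi\le\phi_0$, the open $\chi$-neighborhood of $\{\psi\ge\chi\}$ is contained in $\mathcal C$. By isoperimetry,
$$\mathfrak m\{\psi\ge\chi\}\le\mathrm{cap}(\phi_0-\chi).$$
So for uniform $w$, the variable $\psi(w)$ is stochastically dominated by $(\phi_0-\angle(w,e_1))_+$, where $e_1$ is the first coordinate vector.

The norm and direction of $z$ are independent. Write $z=(z_1,z_\perp)$ and $Y=z_1^2\tan^2\phi_0-\|z_\perp\|^2$. The expectation in the lemma is then at most
$$\mathbb E\,\Psi_{\|z\|}\big((\phi_0-\angle(z,e_1))_+\big)\le\mathbb E\big[e^{aY/2};\ Y>0\big].$$

*Step 3: a Gaussian integral.* We have $(1-1/d)^{d-1}\ge1/e$ and $\sqrt{2\pi e}<5$. So (2) and the hypothesis give $K\sin^2\phi_0\le1-1/d$. Put $a'=(1-1/d)\cot^2\phi_0$. Then
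$$1+a'\ge\frac{1-1/d}{\sin^2\phi_0}\ge K,$$
and hence $a'\ge a$. Therefore
$$\mathbb E\big[e^{aY/2};Y>0\big]\le\mathbb E\,e^{a'Y/2}=\sqrt d\,(1+a')^{-(d-1)/2}\le\sqrt{ed}\,\sin^{d-1}\phi_0 .$$
By (2), this is at most $\sqrt{2\pi e}\,d\,\mathfrak m(\mathcal C)$. ∎

**Proof of Lemma 6.** The map $v\mapsto v^2/(v+\gamma)$ is 1-Lipschitz on $[0,\infty)$. Hence $g=\rho\|\nabla f\|^2/(\|\nabla f\|+\gamma)$ is nonnegative and $\rho L$-Lipschitz. Smoothness of $f$ and Gaussian integration by parts give
$$|f_{\rm SAM}-f-g|\le\frac{L\rho^2}2,\qquad |P_{h^2}g-g|\le\rho Lh\sqrt d=\rho\sqrt L\,d^{3/4},\qquad \|\nabla^2P_{h^2}g\|\le\frac{\rho L}{h}.$$
This proves that $U$ is $\bar L$-smooth and that $|b|\le\Xi$.

Conditions (C2) and (C3) imply $\|\nabla f(0)\|\le\sqrt{2L\Delta}$, so $g(0)\le\Delta+L\rho^2/2$. Since $U\ge f$, the bound on $U(0)-\inf U$ follows.

Let $p=\nabla f(x)$ and $e=e(x)$. For any vector $p'$, put $e'=\rho p'/(\|p'\|+\gamma)$. Then $\|e-e'\|\le2\rho\|p-p'\|/(\|p\|+\gamma)$. Also $\|\nabla f\|\le\|p\|+L\rho$ on $\bar B(x,\rho)$. Therefore
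$$|f(x+e)-f(x+e')|\le2\rho(1+L\rho/\gamma)\|p-p'\|. \tag{3}$$
For fixed $e'$, the function $x\mapsto f(x+e')-f(x)$ is $L\rho$-Lipschitz. Together with (3), this shows that $f_{\rm SAM}-f$ is $\mathsf P$-Lipschitz, and so is $b$.

For estimation, use the identities
$$\nabla U(x)=\nabla f(x)+\frac1h\mathbb E\big[z\,(g(x+hz)-g(x))\big],\qquad b(x)=\int_0^1\langle\nabla f(x+ve),e\rangle\,dv-\mathbb E\,g(x+hz).$$
Each integrand has variance at most $\mathsf P$, uniformly in $x$. Replace each integral by a Monte Carlo average and each gradient by a minibatch average. An error in a gradient changes $g$ by at most $\rho$ times as much, and (3) bounds the effect of the error in $e$. Averages of size $\mathsf P/\eta'^2$ therefore suffice. ∎

**Proof of Lemma 7.** The function $\varphi=\frac{\bar L}2\|\cdot\|^2-U$ is convex. Completing the square gives
$$P_te^{-U}(x)=\text{const}\cdot\exp\Big(-\frac{\bar L\|x\|^2}{2(1+t\bar L)}\Big)\;\mathbb E\exp\varphi\Big(\frac{x}{1+t\bar L}+\sqrt{\frac t{1+t\bar L}}\,z\Big).$$
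The expectation is log-convex in $x$ by Hölder's inequality. Since $s\bar L/(1+t\bar L)=a$, part 1 follows.

Suppose that a function $\Lambda$ satisfies $\Lambda(x+v)\le\Lambda(x)+\langle p,v\rangle+\frac A2\|v\|^2$ for all $v$. Averaging over $\pm v$ gives
$$P_{t'}e^{-\Lambda}(x)\ge e^{-\Lambda(x)}(1+t'A)^{-d/2}\qquad(t'>0). \tag{4}$$
Apply (4) to $-\log\mu$ with $t'=s$, and use $\omega\ge e^{-\Xi}$. This proves part 2.

Applying (4) to $U$ at the origin gives $P_te^{-U}(0)\ge e^{-U(0)}2^{-d/2}$. Hence $\mu\le e^{2\Delta+\Xi}2^{d/2}$. Since $2K\le(1+\bar L)^2$ and $\omega\le e^\Xi$, part 3 follows.

Finally, $\mu\omega$ is a constant multiple of $P_te^{-f_{\rm SAM}}$. So $S=\nabla Z/Z$, and differentiating the kernel of $P_s$ gives part 4. ∎

**Proof of Lemma 8.** We use the standard synchronous coupling (Dalalyan and Karagulyan, 2019). The potential $\Lambda(\zeta)=U(\zeta)+\|\zeta-x\|^2/2t$ is $(1/d)$-strongly convex and $3\bar L$-smooth.

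Run the unadjusted Langevin chain $X_k$ from $x$, with step $\alpha\le1/(3\bar L)$ and gradient estimates of root mean squared error $\eta'$. Drive a stationary Langevin diffusion $Y$ for $q_x$ by the same Brownian motion. Since $\mathbb E\|\nabla\Lambda(Y_0)\|^2\le3\bar Ld$, we have $\|Y_v-Y_0\|_{L^2}\le3\sqrt{\alpha d}$ for $v\le\alpha$. Hence
$$\|X_{k+1}-Y_{(k+1)\alpha}\|_{L^2}\le(1-\alpha/d)\|X_k-Y_{k\alpha}\|_{L^2}+\alpha\big(\eta'+9\bar L\sqrt{\alpha d}\big).$$
The initial distance is at most $d\|\nabla U(x)\|+d\le\mathsf P$. By Lemma 6, any Wasserstein-2 accuracy $1/\mathsf P$ is therefore reached with $\mathsf P$ oracle calls.

Next,
$$\log\mu(x)=\frac1t\int_0^1\mathbb E_{\zeta\sim q_{vx}}\langle x,\zeta-vx\rangle\,dv .$$
Draw $v$ uniformly from $[0,1]$, and draw $\zeta$ from the chain for $q_{vx}$. This gives an estimator of $\log\mu(x)$ with bias at most $\eta/4$ and second moment at most $\mathsf P$.

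To estimate $\omega(x)$, use $e^{-\hat b(\zeta)}$, where $\zeta$ comes from the chain for $q_x$ and the estimate $\hat b$ is clipped to $[-\Xi,\Xi]$. This estimator is bounded by $e^\Xi$. Since $b$ is $\mathsf P$-Lipschitz, its bias can be made at most $\eta e^{-\Xi}/8$, while $\omega\ge e^{-\Xi}$.

In both cases, the median of $O(\log(1/\delta'))$ averages of $\mathsf P$ independent copies has the required accuracy. ∎

**Proof of Lemma 9.** Draw $u$ uniformly, and run the algorithm on $f_0$ for at most $Q$ queries. The queries and the output of this run are independent of $u$. A fixed point lies in $\bar B(ru,\tau)$ only if its angle with $u$ is at most $\arcsin(\tau/r)$. By (2), this has probability at most $\frac12(\tau/r)^{d-1}$.

If no query lies in the ball, the run on $f_u$ with the same random seed is identical. The output of the run on $f_0$ has positive inner product with $u$ with probability at most $1/2$. Hence
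$$\tfrac23\le\tfrac12+\tfrac Q2(\tau/r)^{d-1}.\qquad∎$$

### B.2 Proofs for Section 3.2

**Proof of Theorem 1.** We maintain the invariant
$$Z(y)\ge e^{-\Xi}K^{-d/2}H. \tag{5}$$
It holds initially by Lemma 7(2), since $\mu(0)=1$.

Each round moves the center by at most $\mathsf P$, so all evaluation points have norm at most $\mathsf P$. The logarithm of the number of evaluations is also at most $\mathsf P$. By Lemma 8, using $\mathsf P$ calls per evaluation, all evaluations are accurate with probability at least $5/6$.

Condition on the past at the start of a round in which (5) holds. Put
$$M=16H,\qquad G(v)=-\log\frac{\mu(y+\sqrt s\,v)}M,\qquad p_*=\frac{\eta\,e^{-2\Xi}K^{-d/2}}{5d}.$$
By Lemma 7, $G\ge-D$ and $G-\frac a2\|\cdot\|^2$ is concave. Let $\mathcal C$ be the set of directions in Lemma 5.

*Step 1: jumps preserve the invariant.* An accurate estimate $\hat\mu\ge4H$ implies $\mu\ge2H$. By Lemma 7(2), (5) then holds at the new center with $H$ doubled.

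*Step 2: a wide cone causes a jump.* Suppose $\mathfrak m(\mathcal C)>p_*$. Then some $w_i$ lies in $\mathcal C$, except with probability $e^{-np_*}\le e^{-C_1T}$.

On that ray, $G(rw_i)<0$ for some $r\le R'$. The grid has spacing $a^{-1/2}$ in the variable $r$. By concavity of $G-\frac a2\|\cdot\|^2$, one of the two adjacent grid points has $G<1/8$. There $\mu>16He^{-1/8}$, so an accurate evaluation triggers a jump.

*Step 3: a thin cone gives an accurate score.* Suppose $\mathfrak m(\mathcal C)\le p_*$. In this step $\mu$ and $\omega$ are evaluated at $y+\sqrt s\,z$, and $Z$ and $S$ at $y$. By Lemma 5 and (5),
$$\mathbb E\big[\mu\omega;\ \mu>M,\ \|z\|\le R\big]\le e^\Xi M\cdot5dp_*\le16\eta Z .$$
Since $D\ge d\log2$, a large $C_0$ ensures $\mathbb E[1+\|z\|;\ \|z\|>R]\le\eta e^{-D}$. Lemma 7(3) and (5) then give
$$\mathbb E\big[(1+\|z\|)\,\mu\omega;\ \|z\|>R\big]\le\eta Z .$$
Let $W^\circ=\min\{\mu,M\}\,\omega\,\mathbf 1_{\{\|z\|\le R\}}$ be the weight with exact evaluations. The last two bounds and Lemma 7(4) yield
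$$|\mathbb EW^\circ-Z|\le17\eta Z,\qquad \|\mathbb E[W^\circ z]-\sqrt s\,ZS\|\le17R\eta Z .$$
Moreover, $\mathbb E(W^\circ)^2\le e^\Xi MZ\le16e^{2\Xi}K^{d/2}Z^2$.

By Chebyshev's inequality, the empirical means of $W^\circ$ and $W^\circ z$ are within $\eta Z$ and $R\eta Z$ of their expectations, except with probability $32/(C_1T)$. Accurate evaluations change each weight by a factor between $e^{-\eta}$ and $e^\eta$. Hence
$$\Big|\frac1n\sum_iW_i-Z\Big|\le22\eta Z,\qquad \Big\|\frac1n\sum_iW_iz_i-\sqrt s\,ZS\Big\|\le22R\eta Z .$$
We have $\|\sqrt s\,\hat S\|\le R$ and $s\ge1/d$. For small $c_0$, it follows that
$$\|\hat S-S\|\le44R\eta\sqrt d\le\varepsilon/4 .$$

*Step 4: shifts make progress.* Outside the failure events above, a round without a jump is in the case of Step 3. If the algorithm stops in such a round, then $\|S\|\le\varepsilon$. If it does not stop, then (1) gives
$$F(y+\hat S)\le F(y)-\langle S,\hat S\rangle+\tfrac12\|\hat S\|^2\le F(y)-\tfrac12\|\hat S\|^2+\tfrac\varepsilon4\|\hat S\|\le F(y)-\tfrac3{32}\varepsilon^2 .$$
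Thus $Z$ increases, and (5) is preserved.

*Step 5: counting.* For large $C_1$, the failure events of Steps 2 and 3 have total probability at most $1/6$ over $T$ rounds. Assume that none occurs and that all evaluations are accurate.

By (5) and Lemma 7(3), we have $H\le e^D$, and $\log Z(y)$ stays in an interval of length $D$. So there are at most $1.5D$ jumps, and at most $11D/\varepsilon^2$ shifts in a row. The algorithm therefore stops within $T$ rounds.

Finally, $d\rho/h\le\Xi$ gives
$$K^{d/2}\le2e^{\Xi/2}\kappa^{d/2},\qquad D=O\big(\Delta+\Xi+d\log(1+L)\big).$$
These are the stated bounds on workers and rounds. ∎

Both lower bounds use the well
$$\Phi_\tau(x)=\begin{cases}\frac12\|x\|^2-\frac14\tau^2,&\|x\|\le\tau/2,\\[2pt] -\frac12(\tau-\|x\|)_+^2,&\|x\|>\tau/2.\end{cases}$$
It is $C^1$, nonpositive, and zero outside $B(0,\tau)$. On the annulus, its Hessian has radial eigenvalue $-1$ and tangential eigenvalues in $[0,1]$. Hence $\Phi_\tau$ is 1-smooth, and $\Phi_\tau(x)\le\frac12\|x\|^2-\frac14\tau^2$ everywhere.

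**Proof of Theorem 2.**

*Step 1: the instances.* Set $r^2=\Delta/4$ and $\tau^2=(1+30\delta)r^2/\kappa$. Then $\tau\le e^{-2\delta}r\le(1-\delta)r$. For large $C$,
$$\delta r^2\ge d\log(2+L),\qquad \rho\le\frac{\delta r}{2\sqrt L},\qquad \delta^3r\ge20\max\{1,\varepsilon\}. \tag{6}$$
Define
$$f_0(x)=\tfrac\delta2\|x\|^2,\qquad f_u(x)=f_0(x)+(1-\delta)L\,\Phi_\tau(x-ru).$$
The loss $f_u$ is $L$-smooth. The depth of the added well is
$$D_0=\frac{(1-\delta)L\tau^2}4=(1-\delta)(1+30\delta)\frac{Lr^2}{2(1+L)} .$$
Thus $D_0\le\Delta$, so (C3) holds. Since $L\ge1$ and $\delta\le1/5$, we also have
$$D_0\ge\frac{Lr^2}{2(1+L)}+5\delta r^2. \tag{7}$$

Let $V$ and $V_0$ be the SAM losses of $f_u$ and $f_0$. They agree outside $\mathcal B=\bar B(ru,\tau+\rho)$. Every $x\in\mathcal B$ has $\langle x,u\rangle\ge\delta r/2$ and $\|x\|\le2r$.

Fix $y$ with $\langle y,u\rangle\le0$. By Lemma 9, it suffices to show that $\|S(y)\|>\varepsilon$.

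*Step 2: the background.* We have $V_0(x)=\frac\delta2\,\ell(\|x\|)^2$, where $\ell(v)=v+\rho\delta v/(\delta v+\gamma)$. Since $\ell(v)\ge v$ and $\ell'\ge1$, the gradient has the form $\nabla V_0(x)=k(\|x\|)\,x$ with $k\ge\delta$.

Let $q^0\propto\exp(-V_0(x)-\frac12\|x-y\|^2)$. By symmetry its mean is $(1-\theta)y$ for some scalar $\theta$. Integration by parts gives $\mathbb E_{q^0}\nabla V_0=\theta y$. Given $\|x\|$, the conditional mean of $\langle x,y\rangle$ under $q^0$ is nonnegative. Hence
$$\theta\|y\|^2=\mathbb E_{q^0}\big[k(\|x\|)\langle x,y\rangle\big]\ge\delta(1-\theta)\|y\|^2 .$$
So $\theta\ge\delta/(1+\delta)$. For $y=0$ we take $\theta=\delta$.

Now condition on the component of $x$ orthogonal to $u$, and on $\langle x,u\rangle>0$. Because $\langle y,u\rangle\le0$, the density of $\langle x,u\rangle$ is the half-normal density times a nonincreasing function. Therefore, by (6),
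$$q^0(\mathcal B)\le2e^{-\delta^2r^2/8}\le\delta^3/80. \tag{8}$$

*Step 3: the well dominates near the origin.* We use $(v+\rho)^2\le v^2/(1-\delta)+\rho^2/\delta$ for the well and $(v+\rho)^2\le2v^2+2\rho^2$ for the background. With (6), these give
$$V(x)\le\delta\|x\|^2+\tfrac L2\|x-ru\|^2-D_0+\tfrac14\delta r^2 .$$
Adding $\frac12\|x-y\|^2$ to the right-hand side produces a quadratic with Hessian at most $(L+2)I$.

Suppose $\|y\|\le\delta r$. By (7), the value of this quadratic at $x=\frac L{1+L}ru$ is at most
$$\frac{Lr^2}{2(1+L)}-D_0+\tfrac54\delta r^2+r\|y\|+\tfrac12\|y\|^2\le-\delta r^2 .$$
Integrating, and using (6) and $V_0\ge0$, we obtain
$$P_1e^{-V}(y)\ge e^{\delta r^2}(L+2)^{-d/2}\ge2\ge2\,P_1e^{-V_0}(y)\qquad\text{if }\|y\|\le\delta r. \tag{9}$$

*Step 4: the half-space contains no stationary point.* Split $e^{-V}-e^{-V_0}$ into its positive and negative parts. This gives
$$q(\cdot|y)=p_0q^0+p_+\nu_+-p_-\nu_-,\qquad p_0=\frac{P_1e^{-V_0}(y)}{P_1e^{-V}(y)} .$$
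Here $\nu_\pm$ are probability measures on $\mathcal B$, with means $m_\pm$. The weights are nonnegative and satisfy $p_0+p_+-p_-=1$ and $p_-\le p_0\,q^0(\mathcal B)$. By (8), $p_0\le2$ and $\|p_-m_-\|\le\delta^3r/20$.

By (1),
$$S(y)=p_+m_+-p_-m_--\Theta y,\qquad \Theta=p_0\theta+p_+-p_-\ge\tfrac\delta2(p_0+p_+)\ge\tfrac\delta2 .$$
Suppose that $\|S(y)\|\le\varepsilon$. Then (6) gives
$$\|p_+m_+-\Theta y\|\le\delta^3r/10 .$$
Taking the inner product with $u$ yields $p_+\le\delta^2/5$. Consequently
$$\|y\|\le\frac2\delta\Big(\frac{\delta^3r}{10}+\frac{2\delta^2r}5\Big)\le\delta r .$$
Now (9) gives $p_0\le1/2$, and so $p_+\ge1/2$. This contradicts $p_+\le\delta^2/5$. ∎

**Proof of Corollary 3.** We have $\Xi=O(d^{3/4})$, and $\Xi=0$ when $\rho=0$. Theorem 1 gives the upper bound, also for a local oracle.

If $\kappa\ge e^{34/d}$, apply Theorem 2 with $\delta=1/d$. For large $d$ it gives $Q^\star\ge\frac13e^{-15}\kappa^{(d-1)/2}$. This also covers (C1), which allows exact gradients. If $\kappa<e^{34/d}$, then $\frac d2\log\kappa=O(1)$ and the lower bound is trivial.

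The last claim follows because $\log\kappa$ is of order $L/\lambda-1$ when $L/\lambda$ is bounded. ∎

**Proof of Theorem 4.** Set $\tau^2=8d\log(32A)/\beta$ and $r=2A\tau$, so that $r^2\le\Delta$. Define
$$f_0=-\Phi_{2r},\qquad f_u(x)=f_0(x)+\beta\,\Phi_\tau\big(x-\tfrac r2u\big).$$
The added well lies in $B(0,r)$, where $\nabla^2f_0=-I$. So $f_u$ is $L$-smooth. Also $f_u\ge0$ and $f_u(0)=r^2$, so (C3) holds.

The function $\Lambda=f_0+\frac12\|\cdot\|^2-r^2$ is radial. It vanishes on $B(0,r)$ and is at least $\frac12(\|x\|-r)_+^2$ everywhere. Let $v_d$ be the volume of the unit ball. Since $r^2\ge d$,
$$\int e^{-\Lambda}\le v_dr^d\Big(1+\sqrt d\int_0^\infty e^{v\sqrt d-v^2/2}\,dv\Big)\le v_d(4r)^d .$$
The well adds to $e^{-\Lambda}$ a nonnegative density of total mass at least
$$v_d(\tau/2)^d\big(e^{\beta\tau^2/8}-1\big)\ge v_d(\tau/2)^d(16A)^d=v_d(4r)^d .$$
This density is supported where $\langle x,u\rangle\ge r/4$, and it carries at least half of the mass of $q(\cdot|0)$. The remaining part has mean zero.

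By (1), $\langle S(0),u\rangle\ge r/8>1$. Every estimate within distance 1 of $S(0)$ therefore has positive inner product with $u$. Lemma 9, applied to a ball of radius $\tau$ centered at distance $r/2=A\tau$, gives $Q\ge A^{d-1}/3$. ∎
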